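\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\i{\mathrm i}
\def\cG{\mathcal G}
\def\cC{\mathcal C}
\def\bS{\boldsymbol S}
\def\Tr{\operatorname{Tr}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}
\def\Airy{\mathsf{Airy}}

\title{The cavity equations determine the critical Sherrington--Kirkpatrick overlap law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 82B44; secondary 60B20, 60G09, 82B27.}

\begin{document}

\begin{abstract}
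At the critical temperature, the rescaled overlaps of the Sherrington--Kirkpatrick model satisfy a hierarchy of identities produced by the cavity method. We prove that this hierarchy has exactly one solution among exchangeable arrays of positive type with finite moments of all orders. The solution is the $\Airy_1$ law that Du and Huang found by comparison with the spherical model. No random matrix appears in the hypotheses: the conditioned Gaussian form of the Gibbs measure and the GOE edge statistics are both forced by the identities. When a temperature parameter and a replica number are added, there is at most one solution, and we identify it for quenched and for planted disorder.

Consequently, a model has this critical limit as soon as it satisfies the identities asymptotically and a moment bound at the critical scale. We apply this to the spin glass on the $d$-regular configuration model, for fixed $d\ge3$, at the multicritical point of the Nishimori line. For couplings with infinite support and all exponential moments, such as Gaussian couplings, we find the joint limit law of the magnetizations and overlaps on the scale $N^{-1/3}$.
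\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

Let $W$ be an $N\times N$ GOE matrix whose off-diagonal entries have variance $1/N$. The Sherrington--Kirkpatrick (SK) model at inverse temperature $\beta$ gives a configuration $x\in\{\pm1\}^N$ weight proportional to $\exp(\frac\beta2(Wx,x))$. Write $\la\cdot\ra$ for the average over independent samples $x^1,x^2,\ldots$, called replicas, and let $R_{\ell\ell'}=(x^\ell,x^{\ell'})/N$ be their overlaps.

Du and Huang \cite{DHb} proved that at $\beta=1$ the quenched law of $N^{1/3}R_{12}$ converges to a random measure built from the $\Airy_1$ point process. This settled a conjecture of Talagrand \cite[Conjecture 11.7.5]{Tal11}. Their argument uses the eigenvalues of $W$ and its invariance under rotations. Talagrand's own approach was the cavity method, which uses neither and is available in many other models. At criticality it yields an infinite system of identities among the overlaps. The system does not close, since each identity involves one more replica than its test function. We show that it nevertheless determines the limit.

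Let $Q=(Q_{\ell\ell'})_{\ell\ne\ell'\ge1}$ be a symmetric real random array whose law is invariant under finite permutations of the indices. By the Aldous--Hoover theorem \cite[Chapter 7]{Kal}, we can write $Q_{\ell\ell'}=q(\omega,U_\ell,U_{\ell'},U_{\{\ell,\ell'\}})$ with independent uniform arguments. The variable $\omega$ plays the role of the disorder, and we write $\la\cdot\ra=\E[\,\cdot\mid\omega]$.

\begin{dfn}\label{d:array}
We call $Q$ an \emph{overlap array} if $Q_{12}$ has finite moments of all orders and $Q$ is of \emph{positive type}, meaning that the operator $\Gamma$ on $L^2[0,1]$ with kernel $\E[Q_{12}\mid\omega,U_1,U_2]$ is almost surely positive semidefinite.
\end{dfn}

\begin{dfn}
Let $b,s\in\R$. The array $Q$ satisfies the \emph{cavity equations with parameters $(b,s)$} if for every $n\ge2$ and every $C_c^\infty$ function $f$ of $(Q_{\ell\ell'})_{\ell<\ell'\le n}$,
\begin{equation}\label{e:cavity}
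\E\Big[\frac{\partial f}{\partial Q_{12}}+f\cdot\Big(2bQ_{12}+\sum_{\ell=3}^nQ_{1\ell}Q_{2\ell}-(n-s)Q_{1,n+1}Q_{2,n+1}\Big)\Big]=0 .
\end{equation}
\end{dfn}

The parameter $b$ corresponds to $\beta=1+bN^{-1/3}$, and $s$ corresponds to weighting the disorder by the $s$-th power of the partition function. Thus $s=0$ is the quenched model and $s=1$ is the planted model.

We next describe the limiting objects. Put $t_k=(3\pi k/2)^{2/3}$, and let $\chi=(\chi_k)_{k\ge1}$ be a nondecreasing sequence with $\chi_k-t_k$ bounded. Choose $z>-\chi_1$ and set
\begin{equation}\label{e:a-theta}
a_k=\frac1{z+\chi_k},\qquad \theta=b+\lim_{L\to\infty}\Big(\frac2\pi t_L^{1/2}-\sum_{k\le L}a_k\Big).
\end{equation}
Let $\mu_{\chi,b}$ be the law of independent variables $u_k\sim\mathcal N(0,a_k)$ conditioned on $\sum_k(u_k^2-a_k)=\theta$. The conditioning is that of \cite[Lemma 2.3]{DHb} and is recalled in \eqref{e:pin}. The measure does not depend on $z$. Formally, it has density $\exp(-\frac12\sum\chi_ku_k^2)$ on a sphere of infinite radius.

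Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$. The \emph{reflected $\Airy_1$ process} is the limit of $(N^{2/3}(2-\lambda_k))_{k\ge1}$ in finite-dimensional distributions. If $W$ is replaced by $W+(1+bN^{-1/3})vv^\top$ for a unit vector $v$, the limit still exists \cite{BV}. We call it the \emph{spiked $\Airy_1$ process} with parameter $b$.

\begin{thm}\label{t:main}
Let $b,s\in\R$.
\begin{enumerate}
\item[(a)] Up to equality in law, at most one overlap array satisfies the cavity equations with parameters $(b,s)$. If it exists, it has the form
\[
Q_{\ell\ell'}=\sum_{k\ge1}u^\ell_ku^{\ell'}_k ,
\]
where $\chi$ is a random increasing sequence with $\chi_k-t_k\to0$ and, given $\chi$, the $u^\ell$ are independent samples from $\mu_{\chi,b}$.
\item[(b)] In this representation, $\chi$ is the reflected $\Airy_1$ process if $s=0$, and the spiked $\Airy_1$ process with parameter $b$ if $s=1$.
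\item[(c)] A solution exists for $(b,s)=(0,0)$ and for $(b,s)=(0,1)$.
\end{enumerate}
\end{thm}

For $b=s=0$, choose $z$ so that $\theta=0$. The law of $Q_{12}$ given $\chi$ is then exactly the measure $\mathfrak P_{a(\chi)}$ of \cite{DHb}. We do not prove existence for parameters other than those in (c). It follows whenever some model meets the hypotheses of the next statement.

\begin{cor}[Universality criterion]\label{c:criterion}
For each $N$, let $x^1,x^2,\ldots$ be conditionally independent samples from a random probability measure with bounded support in a Euclidean space. Let $\kappa_N>0$ and $Q^N_{\ell\ell'}=\kappa_N(x^\ell,x^{\ell'})$. Suppose that
\begin{enumerate}
\item[(i)] for some $C$ and all integers $k\ge1$, $\limsup_N\E|Q_{12}^N|^k\le(Ck)^k$;
\item[(ii)] for every $n$ and every monomial $f$, the left side of \eqref{e:cavity}, evaluated at $Q^N$, tends to zero.
\end{enumerate}
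Then $Q^N$ converges, in distribution and with all moments, to the array of Theorem~\ref{t:main}. The quenched law of $Q_{12}^N$ converges in distribution to the law of $Q_{12}$ given $\chi$.
\end{cor}

We apply the criterion to a model with strong couplings, bounded degree and no rotational symmetry. Fix $d\ge3$. For $dN$ even, let $G_N$ be the configuration model, that is, the multigraph obtained from a uniform matching of $d$ half-edges at each of $N$ vertices. Give its edges i.i.d.\ couplings $J_e$ and consider the Gibbs measure proportional to $\exp(\sum_{e=ij}J_ex_ix_j)$. Assume that $J$ has infinite support and all exponential moments, and that
\begin{equation}\label{e:nishimori}
\E f(-J)=\E[e^{-2J}f(J)]\ \text{ for all bounded }f,\qquad (d-1)\,\E\tanh J=1 .
\end{equation}
The first condition defines the Nishimori line \cite{Nis}. The second selects the multicritical point, where the ferromagnetic and spin glass instabilities coincide. An example is $J\sim\mathcal N(v,v)$ for the appropriate $v=v(d)$. Write $R_{0\ell}=N^{-1}\sum_ix_i^\ell$ for the magnetization of replica $\ell$.

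\begin{thm}\label{t:regular}
Under these assumptions, as $N\to\infty$ with $dN$ even, the array
\[
\Big(\frac{(d-1)(d-2)}{d^2}\,N\Big)^{1/3}\,(R_{\ell\ell'})_{\ell\ne\ell'\ge0}
\]
converges, in distribution and with all moments, to the array of Theorem~\ref{t:main} with $(b,s)=(0,1)$.
\end{thm}

The moment bound (i) has to be checked separately in each model. For Theorem~\ref{t:regular} it comes from a comparison with percolation that uses the Nishimori condition. We do not treat symmetric or $\pm J$ couplings on regular graphs.

\subsection{Related work}

Talagrand studied the critical regime by the cavity method in \cite[Chapter 11]{Tal11}. The equations \eqref{e:cavity} are the form that this method takes on the scale $N^{-1/3}$. Formally, they are the Schwinger--Dyson equations of the cubic replica action used by Parisi, Ritort and Slanina \cite{PRS} for critical finite-size corrections. Du and Huang established the overlap scale in \cite{DHa} and the limit law in \cite{DHb}, both by comparing the cube with the sphere. Cheng, Liu, Shao and Xu \cite{CLSX} extended the free energy comparison to a window around $\beta=1$ and to other independent couplings. Pei \cite{Pei} transferred the overlap law to bounded symmetric couplings on the complete graph. These universality results replace weak independent couplings by Gaussian ones, which cannot be done in the setting of Theorem~\ref{t:regular}.

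At low temperature, the Ghirlanda--Guerra identities \cite{GG} and Panchenko's ultrametricity theorem \cite{Pan} determine the overlap array from the law of one overlap. Theorem~\ref{t:main} is a critical counterpart, with no unknown function left over. In random matrix theory, Bourgade and Huang \cite{BH} characterized the universal local point processes by their loop equations; see \cite{BCHHK} for an application. There the particles are given and the equations are stated in terms of them. Here the particles have to be extracted from the overlaps, and we do not use their theorem.

Several ideas in the proof have precedents. Our use of rotations among replicas is modeled on the Maxwell and Kac--Bernstein characterizations of Gaussian laws. Conditional (DLR) equations for infinite log-gases were developed in \cite{DHLM}. The moment estimate in \S\ref{ss:rigidity} follows the loop equation method of \cite{BMP}, and rigidity is combined with monotonicity to prove uniqueness of the Airy line ensemble in \cite{HZ}. The percolation comparison in \S\ref{ss:regular} is due to Abbe and Boix-Adser\`a \cite{AB} and to Polyanskiy and Wu \cite{PW}.

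\subsection{Proof ideas: a hidden symmetry}

Regard the first $n$ overlaps as a symmetric matrix $Q$ with zero diagonal. Apart from the term involving the extra replica, the drift in \eqref{e:cavity} is $2bQ+Q^2$. This is orthogonal to every commutator $[\Omega,Q]$. A commutator is an admissible direction only if its diagonal vanishes, and there is a polynomial choice of $\Omega$, supported on three replicas, with this property. We show that the flow it generates preserves the law of the array.

The other replicas determine the Gibbs measure and are not moved by the flow. The invariance therefore holds for almost every realization of the disorder. Thus three independent samples can be rotated into one another without changing their joint law. This forces the Gibbs measure to be a Gaussian conditioned on its norm, and the inverse variances of that Gaussian are the particles $\chi_k$.

\subsection{Proof ideas: recovering the spectral edge}

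We then test \eqref{e:cavity} against spectral functions of $\Gamma$. A function concentrated at one eigenvalue gives an integration by parts formula in the position of one particle. This formula is that of a log-gas at inverse temperature one. A function concentrated near zero detects the term $\partial f/\partial Q_{12}$, and fixes the density of particles at infinity. Loop equations then show that $\chi_k-t_k\to0$ after a translation. Finally, a log-gas is monotone in its boundary condition and covariant under translations. Boundary conditions that differ by $o(1)$ therefore give the same limit.

\subsection{Organization}

In \S\ref{s:gibbs} we show that every solution comes from a conditioned Gaussian measure. In \S\ref{s:gas} we determine the law of its parameters and prove Theorem~\ref{t:main}(a),(b). In \S\ref{s:models} we prove Corollary~\ref{c:criterion} and check its hypotheses for the SK model and for regular graphs. This gives Theorem~\ref{t:main}(c) and Theorem~\ref{t:regular}.

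\section{The Gibbs measure of a solution}\label{s:gibbs}

In this section and in \S\ref{ss:scale}--\S\ref{ss:dlr}, $Q$ is an overlap array satisfying \eqref{e:cavity}. By exchangeability, \eqref{e:cavity} holds with any pair of indices in place of $1,2$. By truncation, it holds for all $C^1$ functions that grow at most polynomially together with their gradients. We call such functions \emph{tame}. We write $\phi^{[1]}(c,c')=(\phi(c)-\phi(c'))/(c-c')$, which equals $\phi'(c)$ on the diagonal.

\subsection{Spectral form of the cavity equations}

Let $c_1\ge c_2\ge\cdots$ be the positive eigenvalues of $\Gamma$, with orthonormal eigenfunctions $e_k$. Set $u_k=\sqrt{c_k}\,e_k(U)$, and write $u^\ell$ for this sequence at $U=U_\ell$. Let $\mu$ be the law of $u$ given $\omega$. Define the measure
\[
\rho=\sum_kc_ku_k^2\,\delta_{c_k}+\varsigma\,\delta_0,\qquad
\varsigma(U_1)=\E\big[(Q_{12}-\Gamma(U_1,U_2))^2\mid\omega,U_1\big].
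\]
Then $\rho(c^j)=\int c^j\rho(dc)$ is the conditional mean, given $\omega$ and $U_1$, of the product of the entries of $Q$ around a cycle of length $j+2$ through replica $1$. In particular $\rho(1)$ has all moments.

A \emph{graph observable} is a variable $\la F\ra$, where $F$ is a monomial in the entries of $Q$. For a function $V$ of $(\omega,U)$, put $\bar V=V-\la V\ra$ and
\[
\partial_V\la F\ra=\sum_{\ell\text{ appearing in }F}\la F\,\bar V(U_\ell)\ra .
\]
This is the derivative at $t=0$ when the law of $U$ is multiplied by $1+t\bar V$. A \emph{regular observable} is a tame function of finitely many graph observables, and $\partial_V$ acts on it by the chain rule.

\begin{lem}\label{l:spectral}
For every tame $\phi$ and every regular observable $\Theta$,
\begin{equation}\label{e:spectral}
\E\Big[\Theta\Big\{\phi(0)+\big\la\rho^{\otimes2}(\phi^{[1]})\big\ra+\big\la\rho\big(2b\phi-(2-s)c\phi-c^2\phi'\big)\big\ra\Big\}+\partial_{\rho(c\phi)}\Theta\Big]=0 .
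\end{equation}
\end{lem}

\begin{proof}
First take $\phi(c)=c^j$ and $\Theta=g(\la F\ra)$, where $F$ is a vector of monomials and $g\in C_c^2$. Let $f_0$ be the product of the entries along a path from $1$ to $2$ with $j$ interior vertices. Let $F^{(1)},\ldots,F^{(r)}$ be copies of $F$ on disjoint blocks of new replicas, with average $\hat F$. Apply \eqref{e:cavity} to $f_0\,g(\hat F)$ and let $r\to\infty$, so that $\hat F\to\la F\ra$.

The derivative term gives $\phi(0)$, and the term $2bQ_{12}$ gives $2b\la\rho(\phi)\ra$. If $\ell$ is the $i$-th interior vertex of the path, then $f_0Q_{1\ell}Q_{2\ell}$ consists of two cycles meeting at $\ell$. It gives $\la\rho(c^{i-1})\rho(c^{j-i})\ra$, and these terms add up to $\la\rho^{\otimes2}(\phi^{[1]})\ra$. The part $j+2-s$ of the coefficient $n-s$ gives $-(j+2-s)\la\rho(c^{j+1})\ra$.

What remains is one term $Q_{1\ell}Q_{2\ell}-Q_{1,n+1}Q_{2,n+1}$ for each replica $\ell$ in a block. After averaging over the path, the sum of these terms is
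\[
r\,\E\Big[g(\hat F)\sum_{\ell\in\text{block }1}\bar V(U_\ell)\Big],\qquad V=\rho(c\phi).
\]
The inner sum is conditionally centered, so we may subtract $g(\hat F-F^{(1)}/r)$ from $g(\hat F)$. By Taylor's formula the expression tends to $\E\,\partial_V\Theta$.

Tame $g$ follow by approximation. For general $\phi$, multiply $\Theta$ by a cutoff function of $\la Q_{12}^2\ra\ge c_1^2$. Approximate $\phi$ by polynomials in $C^1$ on the resulting compact interval, and remove the cutoff by dominated convergence.
\end{proof}

\begin{lem}\label{l:basic}
Almost surely $\varsigma=0$, so that $Q_{\ell\ell'}=\sum_ku_k^\ell u_k^{\ell'}$ in $L^2$. Moreover, $Q_{12}\ne0$ and $\Gamma$ has infinite rank almost surely.
\end{lem}

\begin{proof}
Take $\Theta=1$ and $\phi(c)=(1-zc)^{-1}$ with $z=\i y$. Then $\phi^{[1]}=z\,\phi\otimes\phi$, $|\phi|\le1$ and $|c^2\phi'|\le c|\phi|$. Divide \eqref{e:spectral} by $z$ and let $y\to\infty$. This gives $\E\varsigma^2=0$.

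By \eqref{e:cavity}, every first distributional derivative of the law of $(Q_{\ell\ell'})_{\ell<\ell'\le n}$ is a finite measure. This law is therefore absolutely continuous, and $Q_{12}\neq0$. If $\Gamma$ has rank at most $r$, the first $n$ replicas give a point in a polynomial image of $\R^{nr}$. This is a null set for large $n$.
\end{proof}

Write $T_{jk}=\la u_j^2u_k^2\ra$ and $M_g=(\la g\,u_ju_k\ra)_{j,k}$. Let $|\cdot|$ denote the $\ell^2$ or Hilbert--Schmidt norm. For $v\in\ell^2$, even $p$, and a function $g$ of $u$ with all moments,
\begin{equation}\label{e:schur}
\la(v,u)^p\ra^2\le|v|^{2p}\la Q_{12}^p\ra,\quad
|M_g|^2\le\la Q_{12}^2\,g(u^1)g(u^2)\ra,\quad
\sum_{j,k}\la gu_j^2u_k^2\ra^2\le\la Q_{12}^4\,g(u^1)g(u^2)\ra .
\end{equation}
Indeed, products of positive semidefinite kernels are positive semidefinite. So $Q_{12}^p$ dominates, as a kernel, the $p$-th power of any truncation $\sum_{k\le L}u_k^1u_k^2$.

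We need a larger class of test functions. For $n\ge0$ and smooth $\psi$ with bounded derivatives, consider
\begin{equation}\label{e:observables}
\sum_{k,j_1,\ldots,j_n}\psi(c_k,c_{j_1},\ldots,c_{j_n})\,c_k^{(2-n)_+}\prod_{i=1}^nc_{j_i}T_{j_ik}.
\end{equation}
Define $\partial_V$ on these sums term by term, using $\partial_Vc_k=\la u_k^2\bar V\ra$ and $\partial_VT_{jk}=\la u_j^2u_k^2\bar V\ra$, where $V=\rho(c\phi)$.

Suppose that $\psi$ is a monomial. For $n=0$, the sum is $\Tr\Gamma^j$ for some $j\geq2$. This is a graph observable, and the two definitions of $\partial_V$ agree. The same holds for every $n$ if $\mu$ is invariant under changing the sign of any one coordinate. In that case the matrices $M_{\rho(c^j)}$ are diagonal, also after the perturbation by $1+t\bar V$, and the graph is a cycle with $n$ further cycles attached.

The sum and its derivative are bounded by $\|\psi\|_{C^1}$ times a polynomial in $|c|,|T|,|\partial_Vc|,|\partial_VT|$. These four quantities have all moments by \eqref{e:schur}. The approximation at the end of Lemma~\ref{l:spectral} therefore applies. We may use \eqref{e:observables} as arguments of regular observables: for $n=0$ now, and for all $n$ once the sign symmetry is proved.

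\begin{lem}\label{l:simple}
Almost surely $c_1>c_2>\cdots$.
\end{lem}

\begin{proof}
Fix $\psi\ge0$ in $C_c^\infty(0,\infty)$. Put $p_i=\Tr\Gamma^i\psi(\Gamma)$ and
\[
v=p_0p_2-p_1^2=\tfrac12\sum_{j,k}\psi(c_j)\psi(c_k)(c_j-c_k)^2 .
\]
Let $g$ be a bump function with $g(0)=1$. Apply \eqref{e:spectral} to the pair $\big(c\psi,\,p_0g(v/\eps)\big)$, and subtract its application to $\big(\psi,\,p_1g(v/\eps)\big)$. In effect we are using $\phi(c)=\psi(c)(p_0c-p_1)$.

We have $|\phi(c_k)|\le C'\sqrt v$. Since $|\psi'|\le C\sqrt\psi$, also $|\partial v/\partial c_k|\le C'\sqrt v$. Here $C'$ is random and has all moments. So the term in which $\partial$ falls on $g(v/\eps)$ is at most $(v/\eps)|g'(v/\eps)|$ times an integrable variable. It vanishes as $\eps\to0$, and only the event $\{v=0,\ p_0>0\}$ contributes to the limit.

On this event, $\{\psi>0\}$ contains a single eigenvalue $c$, of some multiplicity $r$, and $\phi$ vanishes on the spectrum. Let $w$ be the sum of $u_k^2$ over its eigenspace, so that $\la w\ra=rc$. The braces in \eqref{e:spectral} give $\psi(c)^2c^2(r\la w^2\ra-r^2c^2)$. Differentiating $p_0$ and $p_1$ gives $-\psi(c)^2c^2(\la w^2\ra-r^2c^2)$. The sum is $(r-1)\psi(c)^2c^2\la w^2\ra$, and its expectation on this event is zero. Hence $r=1$. Countably many choices of $\psi$ isolate every eigenvalue.
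\end{proof}

\subsection{Rotations among three replicas}

Set $Q_{\ell\ell}=0$. Let $\Omega=\Omega(Q)$ be the antisymmetric matrix whose only nonzero entries, up to antisymmetry, are
\[
\Omega_{12}=Q_{13}Q_{23},\qquad\Omega_{23}=Q_{21}Q_{31},\qquad\Omega_{31}=Q_{32}Q_{12}.
\]
The matrix $X=[\Omega,Q]$ has zero diagonal. The equation $\dot Q=X$ has the global solution $O_tQO_t^\top$, where $\dot O_t=\Omega O_t$. The rotation $O_t$ acts on the indices $1,2,3$ and depends only on $Q_{12},Q_{13},Q_{23}$.

\begin{lem}\label{l:rotation}
Almost surely, for all $t$, the law under $\la\cdot\ra$ of $\big((u^\ell)_{\ell\le3},(Q_{\ell\ell'})_{\ell,\ell'\le3}\big)$ is invariant under
\[
u^\ell\mapsto\sum_{\ell'}(O_t)_{\ell\ell'}u^{\ell'},\qquad Q\mapsto O_tQO_t^\top .
\]
\end{lem}

\begin{proof}
Let $n\ge3$, restrict $Q$ to the first $n$ indices, and let $f$ be a test function of this matrix. Put $y=(Q_{\ell,n+1})_{\ell\le n}$ and $y'=(Q_{\ell,n+2})_{\ell\le n}$.

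Apply \eqref{e:cavity} with $n+1$ replicas to the pair $(\ell,n+1)$ and the function $f\cdot(\Omega y)_\ell$, and sum over $\ell$. The derivative terms vanish because $\Omega_{\ell\ell}=0$. We obtain
\[
\E\big[f\,(\Omega y)^\top\big(2by+Qy-(n+1-s)Q_{n+1,n+2}\,y'\big)\big]=0 .
\]
The first term is zero. The last changes sign when $n+1$ and $n+2$ are exchanged. Hence $\E[f\,y^\top\Omega Qy]=0$.

Next apply \eqref{e:cavity} to each pair $\ell<\ell'\le n$ with the function $fX_{\ell\ell'}$, and sum. The vector field $X$ has zero divergence. Indeed, $X_{12}=Q_{12}(Q_{13}^2-Q_{23}^2)$ and cyclically, and the other $X_{\ell\ell'}$ do not depend on $Q_{\ell\ell'}$. Also $\Tr X(2bQ+Q^2)=0$. Therefore
\[
\E\sum_{\ell<\ell'}X_{\ell\ell'}\frac{\partial f}{\partial Q_{\ell\ell'}}=(n-s)\,\E[f\,y^\top\Omega Qy]=0 .
\]
The flow preserves $\Tr Q^2$, so this applies to $f$ composed with the flow. Thus the flow preserves the law of the array.

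The subarray on the indices $4,5,\ldots$ is fixed by the flow. By the law of large numbers for cycles and paths, it determines the $c_k$ and the sums $\sum_kc_k^ju_k^\ell u_k^{\ell'}$ for $j\ge1$ and $\ell,\ell'\ge4$. By Lemma~\ref{l:simple}, it determines $(u^\ell)_{\ell\ge4}$, and hence $\mu$, up to one sign for each $k$. Fix these signs by a rule that uses only the subarray; the assertion does not depend on them. For $\ell\le3$,
\[
c_ku_k^\ell=\lim_{r\to\infty}\frac1r\sum_{\ell'=4}^rQ_{\ell\ell'}u_k^{\ell'},
\]
so the flow acts on the $u^\ell$ as stated. Conditioning on the subarray proves the claim for rational $t$, and continuity gives all $t$.
\end{proof}

\subsection{The conditioned Gaussian}

Let $a$ be a positive sequence in $\ell^2$, and let $\mathsf P_a$ be the law of independent $u_k\sim\mathcal N(0,a_k)$. Write $S_K=\sum_{k\le K}(u_k^2-a_k)$. Let $p_a$ and $p_{a,>K}$ be the densities of $S_\infty$ and $S_\infty-S_K$ under $\mathsf P_a$.

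Any three coordinates already give an integrable characteristic function. So these densities are bounded and continuous, and they depend continuously, in the uniform norm, on $a\in\ell^2$. This also covers approximation by finite sequences. Convolving the density of $S_K$ with the small tail $S_\infty-S_K$ shows that $p_a>0$ on $(-\sum a_k,\infty)$. For $\theta$ in this interval, define the conditioned measure by
\begin{equation}\label{e:pin}
\int f(u_1,\ldots,u_K)\,d\mathsf P_a(\,\cdot\mid S_\infty=\theta)=\frac{\mathsf E_a[f\,p_{a,>K}(\theta-S_K)]}{p_a(\theta)} .
\end{equation}
Biasing $\mathsf P_a$ by $u_k^{2r}$ adds to $S_\infty$ an independent copy of $a_k$ times a chi-square variable with $2r$ degrees of freedom. Under the conditioned measure we therefore have
\begin{equation}\label{e:bias}
c_k\le Ca_k,\qquad T_{jk}\le Ca_ja_k,\qquad
\frac{c_k}{a_k}\to1,\qquad\frac{T_{jk}}{a_ja_k}\to1\quad(j\ne k\to\infty),
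\end{equation}
where $C=3\|p_a\|_\infty/p_a(\theta)$.

\begin{ppn}\label{p:gaussian}
Almost surely there are $0=d_1<d_2<\cdots$ and $\theta$ such that $a_k=(1+d_k)^{-1}$ is square summable and $\mu=\mathsf P_a(\,\cdot\mid S_\infty=\theta)$. Define
\begin{equation}\label{e:m}
m(z)=b-\theta+\sum_k\Big(\frac1{d_k-z}-a_k\Big),\qquad m_k=\lim_{z\to d_k}\Big(m(z)-\frac1{d_k-z}\Big).
\end{equation}
Then for $j\neq k$,
\begin{equation}\label{e:dictionary}
d_j-d_k=\frac{c_k-c_j}{T_{jk}},\qquad c_k(m_k-b)=\sum_{i\ne k}\frac{c_iT_{ik}}{c_k-c_i}-T_{kk}.
\end{equation}
\end{ppn}

\begin{proof}
Fix $\omega$ for which the preceding lemmas hold. Along the flow, $\dot u^1=Q_{23}(Q_{13}u^2-Q_{12}u^3)$, and cyclically.

\emph{Step 1: $T_{jk}>0$.} Suppose that $j\ne k$ and $u_ju_k=0$ almost surely. Differentiating $u_j^1u_k^1$ along the flow gives $Q_{13}B_{12}=Q_{12}B_{13}$, where $B_{\ell\ell'}=u_j^\ell u_k^{\ell'}+u_k^\ell u_j^{\ell'}$. Multiply by the product of the $k$-th coordinate of $u^2$ and the $j$-th coordinate of $u^3$, and average over these two replicas. We find $c_jc_k(u_j^1)^2=c_jc_k(u_k^1)^2$. This forces $u_j=0$, which is a contradiction.

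\emph{Step 2: integration by parts.} For a smooth function $f$ of finitely many coordinates with polynomially bounded derivatives, let $N_f=(\la u_k\,\partial_jf\ra)_{j,k}$. Differentiate $\la f(u^1)g(u^2)h(u^3)\ra$ along the flow and expand the overlaps in coordinates, as \eqref{e:schur} allows. In terms of the Hilbert--Schmidt inner product, we get
\[
(N_f,[M_g,M_h])+(N_g,[M_h,M_f])+(N_h,[M_f,M_g])=0 .
\]
Take $h=1$ and $g=u_ju_k$. Since $M_1=\operatorname{diag}(c)$, this becomes
\begin{equation}\label{e:trilinear}
(N_f,[M_g,M_1])=(c_j-c_k)^2\la fu_ju_k\ra .
\end{equation}
For $f=u_{j'}u_{k'}$ it reads $\big((c_j-c_k)^2-(c_{j'}-c_{k'})^2\big)\la u_ju_ku_{j'}u_{k'}\ra=0$. Given four indices, let $j,k$ be the two extreme ones and $j',k'$ the two middle ones. We see that the fourth moment vanishes unless the indices are equal in pairs.

So for $j\ne k$, the only nonzero entries of $M_g$ are at $(j,k)$ and $(k,j)$, and they equal $T_{jk}$. With $L_{jk}=u_k\partial_j-u_j\partial_k$, identity \eqref{e:trilinear} now says
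\begin{equation}\label{e:ibp}
\la L_{jk}f\ra=\frac{c_k-c_j}{T_{jk}}\la u_ju_kf\ra .
\end{equation}

Put $d_1=0$ and $d_k=(c_1-c_k)/T_{1k}$. Multiply the law of $(u_1,\ldots,u_K)$ by $\exp(\frac12\sum_{k\le K}d_ku_k^2)$. By \eqref{e:ibp}, the resulting measure is invariant under the rotations $L_{k1}$, which generate $SO(K)$. Thus, given $r_K=\sum_{k\le K}u_k^2$, the first $K$ coordinates have density proportional to $\exp(-\frac12\sum d_ku_k^2)$ on the sphere.

Comparison with \eqref{e:ibp} gives the first formula in \eqref{e:dictionary}, so $d$ is increasing. Since $|T|<\infty$ and $d_kT_{1k}\ge c_1-c_2$ for $k\geq2$, we have $\sum a_k^2<\infty$. Also $u_k\ne0$ almost surely, since $u\ne0$ by Lemma~\ref{l:basic}.

\emph{Step 3: the norm converges.} Fix $k$. For $j>k$ put $\delta_j=d_j-d_k$ and $w_j=u_j^2-1/\delta_j$. Apply \eqref{e:ibp} to $u_k^{2r-1}u_j\tilde f$, where $\tilde f$ does not involve $u_j$ or $u_k$. This gives
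\[
\la u_k^{2r}w_j\tilde f\ra=-(2r-1)\,\delta_j^{-1}\la u_k^{2r-2}u_j^2\tilde f\ra .
\]
Two applications give $\la u_k^4w_iw_j\ra=3T_{ij}/(\delta_i\delta_j)$ for distinct $i,j>k$. The test function $u_k^3u_j^3$ similarly gives $\la u_k^4w_j^2\ra\le4T_{kk}/\delta_j^2$. Hence $\sum_{j>k}w_j$ converges in $L^2(u_k^4\mu)$. In particular, $S_L$ converges in $\mu$-probability to some $S(u)$.

\emph{Step 4: the limit is constant.} We have $\sum_{k\le L}u_k^1u_k^2\to Q_{12}$ in probability. By Lemma~\ref{l:rotation}, the same holds for the rotated triple. The truncated Gram matrix has diagonal entries $r_L(u^\ell)$, while $Q$ has zero diagonal. It follows that $\sum_\ell(O_t)_{1\ell}(O_t)_{2\ell}\,r_L(u^\ell)\to0$.

The coefficients here add up to zero, so $\sum_\ell(O_t)_{1\ell}(O_t)_{2\ell}\,S(u^\ell)=0$ for all rational $t$. Differentiating at $t=0$ gives $\Omega_{12}(S(u^2)-S(u^1))=0$. Thus $S$ equals a constant $\theta$, and $\theta>-\sum a_k$.

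By Step 2, the law of the first $L$ coordinates is a mixture of the measures $\mathsf P_a(\,\cdot\mid S_L=\theta')$. The mixing law tends to $\delta_\theta$. The densities converge uniformly as $L\to\infty$, so \eqref{e:pin} holds for $\mu$.

Finally,
\[
m_k-b=\lim_L\Big(\sum_{j\le L,\,j\ne k}\frac1{d_j-d_k}-r_L\Big),
\]
with convergence in $L^2(u_k^4\mu)$ by Step 3. Multiply by $u_k^2$, average, and use $T_{jk}=(c_k-c_j)/(d_j-d_k)$. This is the second formula in \eqref{e:dictionary}.
\end{proof}

In particular $\mu$ has the sign symmetry, so all the observables \eqref{e:observables} are now available.

\section{Identification of the particles}\label{s:gas}

The function $m$ in \eqref{e:m} determines $\mu$. Translating its argument does not change $\mu$, because $\exp(-zr_K/2)$ is constant on spheres. Multiplying $\mu$ by $\exp(-\eps u_k^2/2)$ and normalizing moves the $k$-th pole of $m$ by $\eps$ and leaves the rest of $m$ unchanged. We determine the law of $m$ in the following steps.
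\begin{itemize}
\item In \S\ref{ss:scale} we find the growth of $m$ at infinity.
\item In \S\ref{ss:dlr} we compute the conditional law of its first $K$ poles.
\item In \S\ref{ss:rigidity} we deduce that the poles are rigid.
\item In \S\ref{ss:unique} and \S\ref{ss:airy} we prove uniqueness and compare with the GOE.
\end{itemize}

\subsection{Growth at infinity}\label{ss:scale}

\begin{lem}\label{l:scale}
As $y\to\infty$, $m(\i y)^2/(\i y)\to-1$ in probability.
\end{lem}

\begin{proof}
Let $z=\i y$, $\phi(c)=(1-zc)^{-1}$ and $A=1+z\la\rho(\phi)^2\ra$. The braces in \eqref{e:spectral} equal $A$ plus a term that tends to zero in every $L^p$. We take $\Theta$ to be the complex conjugate of $A$, which is of the form \eqref{e:observables} up to a constant.

For $V=\rho(c\phi)$ we have $y|\bar V|\le H:=\rho(1)+\la\rho(1)\ra$. Also $|(c\phi)'|=|\phi|^2\le1$. Therefore
\[
|\partial_VA|\le\la|\rho(\phi)|^2H\ra+2\Big\la|\rho(\phi)|\sum_k\la u_k^2H\ra\,u_k^2\Big\ra .
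\]
This tends to zero in $L^1$, by \eqref{e:schur} and dominated convergence. So \eqref{e:spectral} gives $\E|A|^2\to0$.

Now fix $\omega$, and put $\Sigma=\sum_ka_k^2\phi(a_k)=(m(z-1)-m(-1))/z$. All terms of $\Sigma$ lie in one quadrant, so the sum of their absolute values is at most $\sqrt2\,|\Sigma|$. In
\[
\la\rho(\phi)^2\ra=\sum_{j,k}c_j\phi(c_j)\,c_k\phi(c_k)\,T_{jk},
\]
the diagonal contributes $O(y^{-2})$, and each fixed index contributes $O(|\Sigma|/y)$. The remaining terms are evaluated by \eqref{e:bias}. Hence $z\la\rho(\phi)^2\ra=z\Sigma^2+o(1+y|\Sigma|^2)$, and $z\Sigma^2\to-1$ in probability. The lemma follows because $m(z)-m(z-1)\to0$.
\end{proof}

\subsection{Conditional laws}\label{ss:dlr}

Fix $K$. Let $x_k=d_k-d_{K+1}$ for $k\le K$, and define the exterior field
\[
m^K(z)=m(z+d_{K+1})-\sum_{k\le K}\frac1{x_k-z}.
\]
For fixed $m^K$, the measures $\mu$ form an exponential family in $x$. Its partition function $Z(x)$ is defined up to a constant factor by $\partial_{x_k}\log Z=-c_k/2$. Explicitly, for any $z>-x_1$, use the variances $a_k=(z+d_k-d_{K+1})^{-1}$ for all $k$. Then, with $z$ held fixed,
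\begin{equation}\label{e:Z}
Z(x)\propto p_a(\theta)\prod_{k\le K}a_k^{1/2},\qquad\theta=b-m(d_{K+1}-z).
\end{equation}

\begin{dfn}
A random function $m$ of the form \eqref{e:m} is \emph{Gibbs} if for every $K$, the conditional density of $x$ given $m^K$, on $\{x_1<\cdots<x_K<0\}$, is proportional to
\begin{equation}\label{e:dlr}
Z(x)^s\prod_{j<k\le K}(x_k-x_j)\prod_{k\le K}e^{-\mathcal U(x_k)},\qquad\mathcal U'=m^K .
\end{equation}
\end{dfn}

The logarithmic derivative of \eqref{e:dlr} in $x_k$ is $-m_k-sc_k/2$.

\begin{ppn}\label{p:dlr}
The function $m$ of Proposition~\ref{p:gaussian} is Gibbs.
\end{ppn}

\begin{proof}
We first isolate the leading eigenvalues of $\Gamma$. For $\delta>0$, let $\psi_j$ be smooth, equal to $0$ on $[0,j\delta]$ and to $1$ on $[(j+1)\delta,\infty)$, with values in $[0,1]$. Suppose that $\Tr\psi_{j-1}(\Gamma)$ and $\Tr\psi_{j+1}(\Gamma)$ are both within $1/2$ of $k$. Then exactly $k$ eigenvalues exceed $(j+1)\delta$, and the others are below $j\delta$.

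Using bump functions of these traces, we obtain a regular observable $\zeta_\delta$ with two properties. First, it equals one when $\Tr\Gamma^2\le1/\delta$ and $c_k-c_{k+1}\ge5\delta$ for all $k\le K+1$. Second, it is a finite sum of regular observables $\zeta$, on the support of each of which $c_1,\ldots,c_{K+1}$ and the rest of the spectrum lie in $K+2$ fixed disjoint compact intervals.

On such a support, $c_k$, $T_{jk}$ and the sum in \eqref{e:dictionary} are of the form \eqref{e:observables} for $j,k\le K+1$. So are the sums
\[
p_n=\sum_{j>K+1}(d_j-d_{K+1})^{-n}=\sum_{j>K+1}\Big(\frac{T_{j,K+1}}{c_{K+1}-c_j}\Big)^n,\qquad n\ge2 .
\]
Near zero we have $m^K(z)=-1/z+B+\sum_{n\ge2}p_nz^{n-1}$, where $B=m_{K+1}-\sum_{k\le K}1/x_k$. Thus $B,p_2,p_3,\ldots$ determine $m^K$. By \eqref{e:dictionary},
\[
\Theta=\zeta\,g(x)\,G(B,p_2,\ldots,p_n)
\]
is regular whenever $g$ and $G$ are smooth and compactly supported, with the support of $g$ in the open chamber.

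Fix $k\le K$. Take $\phi$ equal to one near the interval containing $c_k$ and zero near the other intervals. Then $\rho(c\phi)=c_k^2u_k^2$. Moreover $\partial_{u_k^2}=-2\partial_{x_k}$, where $\partial_{x_k}$ is taken at fixed $m^K$. Identity \eqref{e:spectral} and the second formula in \eqref{e:dictionary} give
\[
\E\Big[-2c_k^2\,\partial_{x_k}\Theta+\Theta\big(2c_k^2m_k+2c_k(T_{kk}-c_k^2)+sc_k^3\big)\Big]=0 .
\]
Since $-2\partial_{x_k}c_k=T_{kk}-c_k^2$, replacing $\Theta$ by $\Theta/c_k^2$ yields
\[
\E[\partial_{x_k}\Theta]=\E\big[\Theta\,(m_k+sc_k/2)\big].
\]

Sum over the pieces $\zeta$ of $\zeta_\delta$. Since $\partial_{x_k}G=0$ and $G$ is arbitrary, the identity holds conditionally on $m^K$ for the test function $g\zeta_\delta$. We can arrange this simultaneously for countably many $g$ and $\delta$. For fixed $m^K$, the $c_j$ and $\Tr\Gamma^2$ are continuous in $x$, and the $c_j$ are strictly decreasing in $j$. Hence $\zeta_\delta=1$ near the support of $g$ when $\delta$ is small. The conditional law of $x$ therefore has distributional logarithmic gradient $(-m_k-sc_k/2)_{k\le K}$ on the connected chamber. This proves \eqref{e:dlr}.
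\end{proof}

\subsection{Rigidity}\label{ss:rigidity}

The next proposition does not refer to the cavity equations. We will also apply it to the $\Airy_1$ process.

\begin{ppn}\label{p:rigidity}
Let $m$ be Gibbs, with $m(\i y)^2/(\i y)\to-1$ in probability. If $s\ne0$, assume also that $|c|$ has all moments. Then almost surely there is $\sigma\in\R$ such that $\chi_k=d_k-\sigma$ satisfies $\chi_k-t_k\to0$, and
\begin{equation}\label{e:mchi}
m(z+\sigma)=m_\chi(z):=\lim_{L\to\infty}\Big(\sum_{k\le L}\frac1{\chi_k-z}-\frac2\pi t_L^{1/2}\Big).
\end{equation}
\end{ppn}

\begin{proof}
\emph{Step 1: a loop equation.} Let $\zeta=\zeta_0(m(\i))$, where $\zeta_0$ is a smooth compactly supported cutoff with values in $[0,1]$. On the support of $\zeta$, the sum $\sum a_k^2\le\Im m(\i)$ is bounded. So is $m(z)$ for each nonreal $z$, and $|m(\i y)|\le Cy$ for $y\ge1$.

Let $\Theta$ be $\zeta^{2p}$ times a polynomial in finitely many values $m(z)$ and their conjugates. For $h\in C_c^1[0,\infty)$, choose $K$ so large that $h(d_k)=0$ for $k>K$ on the support of $\zeta$. The density \eqref{e:dlr} vanishes on the boundary of the chamber. Integrating by parts along $\partial_h=\sum_kh(d_k)\partial_{x_k}$ gives
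\begin{equation}\label{e:loop}
\E\Big[\Theta\sum_kh(d_k)m_k\Big]=\E\Big[\partial_h\Theta+\Theta\sum_{k\ge2}h'(d_k)-\frac s2\,\Theta\sum_kc_kh(d_k)\Big].
\end{equation}
Here $\partial_hm(z)=-\sum_k(h(d_k)-h(0))(d_k-z)^{-2}$, because we keep $d_1=0$.

All terms in \eqref{e:loop} are integrable. Indeed, if $h(d)=a^2\varphi(a)$ with $a=(1+d)^{-1}$, then
\begin{equation}\label{e:symmetrized}
\sum_kh(d_k)m_k=\sum_ka_k^2\varphi(a_k)\big(m(-1)-a_k\big)+\frac12\sum_{j\ne k}a_j^2a_k^2\,\varphi^{[1]}(a_j,a_k).
\end{equation}
This formula and dominated convergence extend \eqref{e:loop} to every $h$ for which $\varphi\in C^1[0,1]$ and $\varphi(0)=0$.

We use $h(x)=\sum_{i=1}^3\alpha_i/(x-z_i)$, with nonreal $z_i$ and bounded coefficients satisfying $\sum\alpha_i=\sum\alpha_iz_i=0$. For this $h$, expression \eqref{e:symmetrized} equals $\frac12\sum_i\alpha_i(m(z_i)^2-m'(z_i))$. For finitely many poles this is partial fractions, and the general case follows by truncating at fixed $m(-1)$.

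Put $P=\sum\alpha_im(z_i)^2$, $M=\max|m(z_i)|$ and $\eta=\min|\Im z_i|$. The identity $\sum_k|d_k-z|^{-2}=\Im m(z)/\Im z$ gives
\[
|m'(z_i)|+\sum_k|h'(d_k)|+\sum_k|h(d_k)|^2\le\frac{CM}\eta,\qquad
|\partial_hP|\le\frac{CM^2}{\eta^2},\qquad|\partial_h\zeta|\le\frac C\eta .
\]
Take $\Theta=\zeta^{2p}P^{p-1}\bar P^p$, and write $\|Y\|=(\E|\zeta Y|^{2p})^{1/2p}$. H\"older's inequality gives
\begin{equation}\label{e:moment}
\|P\|\le C\Big(\frac{1+\|M\|}\eta+\Big(\frac{\|M\|}\eta\Big)^{1/2}\Big).
\end{equation}

\emph{Step 2: the imaginary axis.} Let $w_j=\i2^j$ and $f_j=m(w_j)^2$. Apply \eqref{e:moment} to $P_j=f_{j+2}-3f_{j+1}+2f_j$. The bound $|m(w_j)|\le C2^j$ gives $\|P_j\|\le C$.

The quotients $D_j=2^{-j}(f_{j+1}-f_j)$ satisfy $D_{j+1}-D_j=2^{-j-1}P_j$. So $\|f_j\|\le C2^j$ and $\|m(w_j)\|\le C2^{j/2}$. A second use of \eqref{e:moment} gives $\|P_j\|\le C2^{-j/4}$.

Summing twice, we get $\|f_j-2^jD-\sigma\|\le C2^{-j/4}$ for random variables $D,\sigma$ of finite norm. They do not depend on $\zeta_0$. The hypothesis on $m(\i y)$ gives $D=-\i$. Applying \eqref{e:moment} to the points $\bar w_j,w_j,w_{j+1}$, with coefficients $1,-3,2$, shows that $\sigma$ is real.

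\emph{Step 3: near the real axis.} Let $\Re z\ge0$, $|z|\ge1$ and $\eta=\Im z\ge|z|^{-1/4}$. Put $\Delta(z)=m(z)^2+z-\sigma$. Use the points $z,w_j,w_{j+1}$, with $2|z|\le2^j<4|z|$ and $\alpha_1=1$. The affine part $z-\sigma$ cancels in $P$, so $\Delta(z)$ differs from $P$ by a term of norm $O(|z|^{-1/4})$.

Since $\|m(z)\|^2\le\|\Delta(z)\|+C|z|$, estimate \eqref{e:moment} first gives $\|m(z)\|\le C|z|^{1/2}$. It then gives $\|\Delta(z)\|\le C|z|^{3/4}/\eta$. This holds for every $p$, and $m'$ is polynomially bounded in this region. The Borel--Cantelli lemma on a fine net shows that almost surely $|\Delta(z)|\le C|z|^{4/5}/\eta$ throughout the region, with a random $C$.

Let $m_*(z)=\i\sqrt{z-\sigma}$. For large $|z|$ we have $|m+m_*|\ge\Im m_*\ge|z|^{1/2}/2$. Since $m^2-m_*^2=\Delta$, it follows that
\begin{equation}\label{e:local}
|m(z)-m_*(z)|\le C|z|^{3/10}/\eta .
\end{equation}

\emph{Step 4: counting.} For $E$ not a pole, $\pi\#\{k:d_k<E\}=\Im\int_{-1}^Em(z)\,dz$ along any path in the upper half-plane. Use the path that joins $-1$ to the imaginary axis and then passes through $\i E$, $E+\i E$ and $E+\i\eta$, with $\eta=E^{-1/5}$. The final segment contributes $O(\eta|m(E+\i\eta)|)$. This follows by summing, over the poles, the bound
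\[
\Big|\arctan\frac1t-\frac t{1+t^2}\Big|\le\frac{\pi/2}{1+t^2},\qquad t=\frac{d_k-E}\eta .
\]
By \eqref{e:local},
\[
\#\{k:d_k<E\}=\frac2{3\pi}(E-\sigma)^{3/2}+O(E^{1/3}).
\]
Hence $\chi_k-t_k=O(t_k^{-1/6})$.

The two sides of \eqref{e:mchi} now differ by a constant. As $z+\sigma\to\i\infty$, both equal $\i\sqrt z+o(1)$. For the left side this is \eqref{e:local}. For the right side it follows by comparing the sum with $\frac1\pi\int_0^\infty(\frac{\sqrt x}{x-z}-\frac1{\sqrt x})\,dx=\i\sqrt z$. So the constant is zero.
\end{proof}

For a solution of the cavity equations, $|c|^2=\la Q_{12}^2\ra$ has all moments, so the proposition applies. Comparing \eqref{e:m} and \eqref{e:mchi} with \eqref{e:a-theta}, we conclude that $\mu=\mu_{\chi,b}$.

\subsection{Uniqueness}\label{ss:unique}

\begin{ppn}\label{p:unique}
There is at most one law of an increasing sequence $\chi$ such that $\chi_k-t_k\to0$ almost surely and $m_\chi(\cdot+\chi_1)$ is Gibbs.
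\end{ppn}

\begin{proof}
Because $\chi_k-t_k\to0$, conditioning on $m^K$ is the same as conditioning on $y=(\chi_k)_{k>K}$. The one-particle potential in \eqref{e:dlr} then satisfies
\[
\mathcal U_y'(x)=\lim_L\Big(\sum_{K<k\le L}\frac1{y_k-x}-\frac2\pi t_L^{1/2}\Big),\qquad x<y_{K+1}.
\]

We first deal with the factor $Z^s$. Let $\mathcal B_A$ be the set of nondecreasing sequences with $\sup_k|\chi_k-t_k|\le A$. It is compact in the product topology. Take $z=A+1$ in \eqref{e:a-theta}, and define
\[
\Lambda(\chi)=p_a(\theta)\prod_{k\ge1}(t_ka_k)^{1/2}\exp\Big(\frac{z+\chi_k-t_k}{2t_k}\Big).
\]
The factors in the product are $1+O(t_k^{-2})$. So $\Lambda$ is continuous on $\mathcal B_A$ and bounded above and below there. By \eqref{e:Z}, for fixed $y$ we have $Z\propto\Lambda\exp(-\sum_{k\le K}\chi_k/2t_k)$.

Let $\P$ be a law as in the statement. For large $A$, let $\P_A$ be the probability measure proportional to $\mathbf 1_{\mathcal B_A}\Lambda^{-s}\P$. Its conditional density given $y$ is
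\[
g_y(x)\propto\prod_{j<k\le K}(x_k-x_j)_+\prod_{k\le K}\mathbf 1\{|x_k-t_k|\le A,\ x_k<y_{K+1}\}\,e^{-\mathcal U_y(x_k)-sx_k/2t_k}.
\]

Let $y'$ be another boundary condition and $\eps=\sup_{k>K}|y_k-y_k'|$. Let $\tilde g$ be $g_{y'}$ translated by $\eps$ in every coordinate. Its potential is $\mathcal U_{y'+\eps}$, and $\mathcal U'_{y'+\eps}\le\mathcal U'_y$ on $(-\infty,y_{K+1})$. Both endpoints of the allowed interval for each coordinate are at least as large for $\tilde g$ as for $g_y$. The linear terms are the same, and the pair factor $(x_k-x_j)_+$ is log-supermodular. Hence
\[
g_y(x\wedge x')\,\tilde g(x\vee x')\ge g_y(x)\,\tilde g(x')\qquad\text{for all }x,x'.
\]
By the Holley--Preston inequality \cite{KR}, this implies that $\tilde g$ stochastically dominates $g_y$.

Let $f$ be a bounded increasing function of finitely many coordinates, $1$-Lipschitz for the supremum norm. For large $K$ we obtain $\int fg_y\le\int fg_{y'}+\eps$, and likewise with $y,y'$ exchanged. Now sample $y$ and $y'$ from $\P_A$ and $\P'_A$, where $\P'$ is a second law as in the statement. Then $\eps\to0$ almost surely as $K\to\infty$. So $\P_A=\P'_A$, and therefore $\P(\,\cdot\mid\mathcal B_A)=\P'(\,\cdot\mid\mathcal B_A)$. Let $A\to\infty$.
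\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
By Lemma~\ref{l:basic} and Propositions~\ref{p:gaussian}, \ref{p:dlr} and \ref{p:rigidity}, together with Lemma~\ref{l:scale}, every solution has the stated form. Its sequence $\chi$ satisfies the hypotheses of Proposition~\ref{p:unique}. This determines the law of $\chi$, and hence that of $Q$.
\end{proof}

\subsection{Comparison with the GOE}\label{ss:airy}

Let $\chi^0_{N,k}=N^{2/3}(2-\lambda_k)$, and let $\chi^0$ be the reflected $\Airy_1$ process. We use the following facts from \cite{DHb}, which rest on \cite{LS}.
\begin{itemize}
\item Almost surely $\chi^0_k/t_k\to1$, and the limit defining $m_{\chi^0}$ exists \cite[Propositions 1.3 and 1.4]{DHb}.
\item $\chi_k^0-t_k\to0$ in probability \cite[\S2.1]{DHb}.
\item With $d_{N,k}=\chi^0_{N,k}-\chi^0_{N,1}$, the quantities
\begin{equation}\label{e:tails}
\sum_{k>L}d_{N,k}^{-2}\qquad\text{and}\qquad\sum_{k>L}d_{N,k}^{-1}-N^{1/3}+\frac2\pi t_L^{1/2}
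\end{equation}
tend to zero in probability as $N\to\infty$ and then $L\to\infty$ \cite[Lemmas 4.2 and 4.3]{DHb}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Let $\chi^1_N$ and $\chi^1$ be the corresponding spiked sequences. We have the interlacing $\chi^1_{N,k}\le\chi^0_{N,k}\le\chi^1_{N,k+1}$. It passes to joint subsequential limits, and it shows that \eqref{e:tails} also holds in the spiked case.

The Gaussian change of measure, averaged over the direction of the spike, shows that for $s\in\{0,1\}$ the density of $\chi^s_N$ is proportional to
\[
Z_N(\chi)^s\prod_{j<k}(\chi_k-\chi_j)\prod_ke^{N^{1/3}\chi_k-N^{-1/3}\chi_k^2/4}.
\]
Here $Z_N$ is the average of $\exp(-\frac12\sum\chi_ku_k^2)$ over the sphere $|u|^2=N^{1/3}+b$. For fixed $z>-\chi_1$ and $a_k=(z+\chi_k)^{-1}$,
\[
Z_N\propto p_a\Big(N^{1/3}+b-\sum_ka_k\Big)\prod_ka_k^{1/2}.
\]

Condition on the particles of index greater than $K$. By \eqref{e:tails}, we may use a Skorokhod coupling on which the one-particle potential converges locally uniformly to $\mathcal U_y$, up to constants. On this coupling, $a$ converges in $\ell^2$ and the argument of $p_a$ converges to the value $\theta$ in \eqref{e:a-theta}. So the unnormalized conditional densities $w_N$ converge locally uniformly to a density $w$ of the form \eqref{e:dlr}.

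For nonzero continuous $f,g\ge0$ with compact support in the chamber, and bounded continuous $G$ depending on finitely many exterior particles, we have
\[
\E\Big[G\,\frac{f(x)\int gw_N-g(x)\int fw_N}{\int(f+g)w_N}\Big]=0 .
\]
The integrand is bounded, so the identity passes to the limit. Thus $m_{\chi^s}(\cdot+\chi^s_1)$ is Gibbs with parameters $(b,s)$.

For $s=0$, the asymptotic $\chi^0_k/t_k\to1$ gives the growth hypothesis of Proposition~\ref{p:rigidity}. Hence $\chi_k^0-t_k$ converges almost surely, and its limit is zero by the second fact above. Since $t_{k+1}-t_k\to0$, interlacing gives $\chi^1_k-t_k\to0$ as well. Proposition~\ref{p:unique} completes the proof.
\end{proof}

\section{Models satisfying the cavity equations}\label{s:models}

\subsection{The universality criterion}

\begin{proof}[Proof of Corollary~\ref{c:criterion}]
By (i) the arrays are tight. Let $Q$ be a subsequential limit. All moments converge, and $Q_{12}$ has an exponential moment.

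Quenched averages of monomials, and of bounded continuous functions of the overlaps, converge jointly in law. This is because empirical averages over disjoint blocks of replicas approximate them in $L^2$, uniformly in $N$. In particular, the inequality $\Tr\Gamma^3g(\Gamma)^2\ge0$ passes to the limit for each polynomial $g$. So $Q$ is of positive type.

By (ii), $Q$ satisfies \eqref{e:cavity} for polynomials. For $f=\exp(\i\sum\tau_{\ell\ell'}Q_{\ell\ell'})$, the left side of \eqref{e:cavity} is real analytic in $\tau$, and all its Taylor coefficients at zero vanish. It is therefore identically zero, and Fourier inversion gives \eqref{e:cavity} for $f\in C_c^\infty$. Theorem~\ref{t:main}(a) identifies $Q$.
\end{proof}

\subsection{The SK model}

We check the criterion for $Q^N=N^{1/3}R$ at $\beta=1$, with $(b,s)=(0,0)$. Condition (i) follows from the bound $\E\la\exp(cN^{1/3}|R_{12}|)\ra\le2$, which is \cite[Proposition 3.2]{DHb}.

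Condition (ii) is a standard cavity computation \cite[\S1.6]{Tal10}. Write $\nu=\E\la\cdot\ra$ and $\eps_{\ell\ell'}=x_N^\ell x_N^{\ell'}$. Let a superscript minus denote omission of the last spin. Let $\nu_t$ be the model in which the variance of the couplings at that spin is multiplied by $t$. For a function $g$ of $n$ replicas,
\[
\frac{d}{dt}\nu_t(g)=\nu_t\Big(g\Big[\sum_{\ell<\ell'\le n}\eps_{\ell\ell'}R^-_{\ell\ell'}-n\sum_{\ell\le n}\eps_{\ell,n+1}R^-_{\ell,n+1}+\binom{n+1}2\eps_{n+1,n+2}R^-_{n+1,n+2}\Big]\Big).
\]
In particular $\nu_t(g)\le C_n\nu(g)$ for $g\ge0$.

Let $f$ be a monomial in $Q^N$. Each derivative in $t$ gains a factor $N^{-1/3}$, and the last spins are independent and uniform at $t=0$. Taylor's formula gives
\[
\nu(f^-\eps_{12})=\nu(fR_{12})+\nu\Big(f\Big[\sum_{\ell=3}^nR_{1\ell}R_{2\ell}-nR_{1,n+1}R_{2,n+1}\Big]\Big)+O(N^{-1}).
\]
On the other hand, symmetry among the sites gives
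\[
\nu(fR_{12})=\nu(f\eps_{12})=\nu(f^-\eps_{12})+N^{-2/3}\nu(\partial f/\partial Q_{12})+O(N^{-1}).
\]
Adding the two identities proves (ii). This proves Theorem~\ref{t:main}(c) for $s=0$.

\subsection{Regular graphs}\label{ss:regular}

Let $\xi$ be $\tanh J$ multiplied by an independent fair sign. By \eqref{e:nishimori}, the law of $\tanh J$ has density $1+\xi$ with respect to the law of $\xi$, and $(d-1)\E\xi^2=1$. The variable $\xi$ has infinite support, and $(1-|\xi|)^{-1}$ has all moments.

Give the edges i.i.d.\ weights $\xi_e$, and put
\[
Z=2^{-N}\sum_x\prod_{e=ij}(1+\xi_ex_ix_j),\qquad\E_1[\,\cdot\,]=\E[Z\,\cdot\,].
\]
Given the graph, $Z$ has mean one. Apply the gauge transformation $x_i\mapsto x_ix_i^0$ and average over $x^0$. This shows that the array in Theorem~\ref{t:regular} has the law of the rescaled overlaps of replicas $0,1,2,\ldots$ under $\E_1\la\cdot\ra$. It therefore suffices to check Corollary~\ref{c:criterion} under $\E_1$.

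We work with graphs that have unmatched half-edges. For bounded $M$ with $dN-M$ even, define $\cG_{N,M}$ as follows. Choose a uniform list of $M$ half-edges, called \emph{ends}, and match the others uniformly. Let $v_k$ be the vertex of the $k$-th end. For a set $I$ of ends, write $x_I=\prod_{k\in I}x_{v_k}$ and $\gamma_I=\la x_I\ra$. For a set $S$ of replicas, write $x_i^S=\prod_{\ell\in S}x_i^\ell$ and $R_S=N^{-1}\sum_ix_i^S$. Expanding in sites shows that $\la R_S^{2k}\ra\le\la R_{12}^{2k}\ra$ when $|S|\ge2$.

\begin{lem}\label{l:percolation}
In $\cG_{N,M}$ we have $\E_1\la R_{12}^{2k}\ra\le(Ck)^{2k}N^{-2k/3}$ for all $k\geq1$. Moreover, for fixed $k\ge0$ and a nonempty even set $I$ of ends, $N^{-2k/3}\,\E_1|\la x_I\,x^{\otimes k}\ra|^2\to0$.
\end{lem}

\begin{proof}
We recall the argument of \cite{AB}. Fix the graph and a product $F$ of spins. As a function of one weight, $Z\la F\ra^2$ has the form $(\alpha+\xi\alpha')^2/(z+\xi z')$. Its even part is $A+B\xi^2/(z^2-\xi^2z'^2)$ with $B\ge0$, which is convex in $\xi^2$. So its mean increases if $\xi$ is replaced by a symmetric $\{0,\pm1\}$-valued variable with the same variance.

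Doing this on every edge bounds $\E_1\la F\ra^2$ by a probability in bond percolation with parameter $1/(d-1)$. It is the probability that each cluster contains an even number of the sites of $F$. On this event the sites are paired by edge-disjoint open paths. By the van den Berg--Kesten (BK) inequality, the probability is at most the sum over pairings of the products of the connection probabilities. In particular,
\[
\E_1[\la R_{12}^{2k}\ra\mid G]\le(2k-1)!!\,(\mathsf s(G)/N)^k,
\]
where $\mathsf s(G)$ is the expected size of the cluster $\cC(v)$ of a uniform vertex.

Comparison with a critical branching process gives $\P(|\cC(v)|\ge n\mid G)\le Cn^{-1/2}$ for every $v$. Let $\cC_1$ be the largest cluster and $\pi_n=\P(|\cC_1|\ge n\mid G)$. Then $\pi_n\le1/2$ for $n\ge AN^{2/3}$, if $A$ is a large constant. For such $n$, the BK inequality bounds the expected number of clusters of size at least $n$ by $2\pi_n$. Summing over dyadic $n$ gives
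\[
N\mathsf s(G)\le CN^{4/3}+C\,\E[|\cC_1|^2\mid G].
\]

Nachmias and Peres \cite[Theorem 2]{NP} prove, by working in the configuration model, that $\P(|\cC_1|\ge AN^{2/3})\le Ce^{-cA^3}$ for $A\ge1$. The same bound holds in $\cG_{N,M}$. Indeed, up to conditioning on an event of probability $1-o(1)$, this graph is obtained from $\cG_{N,0}$ or $\cG_{N+1,0}$ by deleting at most one vertex and changing boundedly many edges. Hence $\E\,\mathsf s(G)^k\le(Ck^{2/3}N^{1/3})^k$, which gives the first claim.

The second quantity is $N^{k/3}$ times the mean of $\la x_Ix_{w_1}\cdots x_{w_k}\ra^2$ over uniform vertices $w_i$. In a pairing, two of the $w_i$ contribute $\mathsf s(G)/N$. An end paired with some $w_i$ contributes at most $CN^{-1/2}$, which is smaller than $N^{-1/3}$. If there is no such mixed pair, then two ends are paired. They are connected with probability $o(1)$, because the size of the cluster of an end is tight, and a bounded exploration meets another end with probability $O(1/N)$.
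\end{proof}

From now on $M$ is a large constant, so that most ends are \emph{idle}, meaning that they do not appear in the observable under consideration.

\begin{lem}\label{l:power}
Let $I_1,\ldots,I_n$ be sets of ends, with the $k$-th end belonging to $n_k$ of them. Then
\begin{equation}\label{e:power}
\E_1\prod_\ell|\gamma_{I_\ell}|\le CN^{-\sum_k\min(n_k,2)/6}.
\end{equation}
Suppose that $r$ ends have $n_k\ge2$, and let $I$ be a set of at least two other ends. Then
\begin{equation}\label{e:power2}
\E_1\Big[\gamma_I^4\prod_\ell|\gamma_{I_\ell}|\Big]\le CN^{-(r+1)/3}\big(\E_1\la R_{1234}^2\ra\big)^{1/2},
\end{equation}
where the last expectation is in $\cG_{N,M'}$ and $M-M'$ is twice the number of ends involved.
\end{lem}

\begin{proof}
Join each end involved to a separate idle end, using a new weight, and mark the new model with a prime. The product $\prod_\ell(Z'/Z)\la x_{I_\ell}\ra'$ is a polynomial of bounded degree in the new weights. Its value at zero is $\prod_\ell\gamma_{I_\ell}$. Since $\xi$ has infinite support, the expected absolute value is a norm on such polynomials. It therefore controls the value at zero. As $Z'/Z$ is bounded,
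\[
\E_1\prod_\ell|\gamma_{I_\ell}|\le C\,\E_1\prod_\ell|\la x_{I_\ell}\ra'| .
\]
In the new graph, the $v_k$ are the tails of distinct uniformly chosen directed edges. At the cost of a constant, we may take them to be independent uniform vertices. We now drop the prime.

Put $\varrho=\la|R_{12}|^M\ra^{1/M}$. Let $B\subset I_\ell$. Whatever the values of the other vertices, the average of $\la x_{I_\ell}\ra^2$ over $(v_k)_{k\in B}$ is at most $\la|R_{12}|^{|B|}\ra\le\varrho^{|B|}$.

Order the variables so that $p_k=\max(n_k,2)$ is nonincreasing. Apply H\"older's inequality one variable at a time, beginning with the last. This bounds the average of the product by the product of the mixed norms with exponents $(p_k)_{k\in I_\ell}$. The vector $(1/p_k)$ is a convex combination of vectors $(0,\ldots,0,\frac12,\ldots,\frac12)$. For those vectors we have just bounded the mixed norm by $\varrho^{\sum1/p_k}$. Mixed norms are log-convex in $(1/p_k)$, so the same bound holds in general. The total power of $\varrho$ is $\sum_kn_k/p_k$, and Lemma~\ref{l:percolation} gives \eqref{e:power}.

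For \eqref{e:power2}, apply this argument to the $r$ variables with the others held fixed. The average of $\la x_I\ra^4$ is $\la R_{1234}^{|I|}\ra\le\la R_{1234}^2\ra$. So we obtain the bound $C\,\E_1[\varrho^r\la R_{1234}^2\ra]$. Now use $\la R_{1234}^2\ra\le\varrho^2$ and the Cauchy--Schwarz inequality.
\end{proof}

For nonempty even sets of replicas $\bS=(S_1,\ldots,S_r)$, define
\[
\Phi(\bS)=\E_1\Big\la\prod_{k\le r}x_{v_k}^{S_k}\Big\ra=\E_1\prod_{\ell\le n}\gamma_{I_\ell},\qquad I_\ell=\{k:\ell\in S_k\},
\]
where all $S_k\subset\{1,\ldots,n\}$. By \eqref{e:power}, $\Phi(\bS)=O(N^{-r/3})$.

We expand such averages as follows. Suppose that a new vertex $o$ is joined to a set $\mathcal A$ of idle ends, and that the observable is multiplied by $x_o^S$, with $|S|$ even. The partition function is multiplied by $D=\sum_{I\subset\mathcal A,\ |I|\text{ even}}\xi_I\gamma_I$, where $\xi_I=\prod_{j\in I}\xi_j$. The new average is
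\begin{equation}\label{e:expansion}
\E_1\Big[D^{1-n}\prod_{\ell\le n}\sum_{I\subset\mathcal A}\xi_I\,\gamma_{I_\ell\cup I}\Big],
\end{equation}
where the inner sum is over odd $I$ if $\ell\in S$ and over even $I$ otherwise.

Expand $D^{1-n}$ to third order in $D-1$. Since $D\ge\prod(1-|\xi_j|)$, the remainder is at most $\sum_{I\ne\varnothing}\gamma_I^4$ times an integrable function of the new weights. Each of the other terms is a value of $\Phi$ in which the ends $j\in\mathcal A$ carry sets $A_j$ with symmetric difference $S$. Powers of $D-1$ introduce new replicas in these sets. The term has weight $\prod_j\E\xi^{|A_j|}$, so every $A_j$ is even.

By \eqref{e:power}, the remainder and all terms with at least two nonempty $A_j$ are $O(N^{-(r+2)/3})$. Up to this error, \eqref{e:expansion} equals $\Phi(\bS)$ if $S=\varnothing$, and $|\mathcal A|\,\E\xi^{|S|}\,\Phi(S,\bS)$ otherwise. The same expansion applies when ends are joined to one another by new edges.

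\begin{lem}\label{l:conversion}
Changing $N$ by one, or $M$ by a bounded amount, changes $\Phi(\bS)$ by $O(N^{-(r+2)/3})$. If some $|S_k|\ge4$, then $\Phi(\bS)=O(N^{-(r+1)/3})$. Finally,
\begin{equation}\label{e:conversion}
\E_1\Big\la\prod_{k\le r}R_{S_k}\Big\ra=\Phi(\bS)\prod_{k\le r}\big(1+\E\xi^{|S_k|}\big)+O(N^{-(r+1)/3}).
\end{equation}
\end{lem}

\begin{proof}
Joining two idle ends lowers $M$ by two and changes $\Phi$ by $O(N^{-(r+2)/3})$. To lower $N$, remove the last vertex and use \eqref{e:expansion} with $S=\varnothing$. There are two exceptional cases. The vertex carries $j\ge1$ of the first $r$ ends with probability $O(N^{-j})$, and then the conditional average is $O(N^{-(r-j)/3})$. It carries a loop or an idle end with probability $O(1/N)$. Both cases fall within the stated error.

Next remove the vertex $v_1$. Outside the same kinds of exceptional events, it has $d-1$ neighbors, which become idle ends. So
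\[
\Phi(\bS)=(d-1)\,\E\xi^{|S_1|}\,\Phi(\bS)+O(N^{-(r+1)/3}).
\]
If $|S_1|\ge4$, the coefficient is less than one. This proves the second claim.

Up to $O(1/N)$, $R_S$ is the average of $x_v^S$ over the tails $v$ of the directed edges. In the product of $r$ such averages, we may restrict to distinct edges. Indeed, by inclusion--exclusion each correction term is bounded by $CN^{-j}$ times a product of at least $r-2j$ factors $|R_{S_k}|+1/N$, for some $j\ge1$. Such a term has mean $O(N^{-(r+1)/3})$.

Cut these $r$ edges and expand. For an even set $A_k$, the two ends of the $k$-th edge carry $S_k\triangle A_k$ and $A_k$, with weight $\E\xi^{|A_k|}$. By \eqref{e:power}, the remainder is $O(N^{-(r+1)/3})$. So is every term in which both ends of some edge carry nonempty sets. This leaves $A_k\in\{\varnothing,S_k\}$ and proves \eqref{e:conversion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:regular}]
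Condition (i) of Corollary~\ref{c:criterion} is Lemma~\ref{l:percolation}. For (ii), let $S_1=\{1,2\}$ and let $\bS'=(S_2,\ldots,S_r)$ consist of pairs in $\{1,\ldots,n\}$. We remove $v_1$ again and keep the terms of order $N^{-(r+1)/3}$.

Lemma~\ref{l:conversion} gives $\E_1\la R_{1234}^2\ra=O(1/N)$. By \eqref{e:power2}, the remainder in the expansion \eqref{e:expansion} is therefore $O(N^{-r/3-1/2})$, which is negligible. Terms with three nonempty $A_j$ are negligible by \eqref{e:power}. Terms with two nonempty $A_j$, one of size at least four, are negligible by Lemma~\ref{l:conversion}.

The terms with one nonempty set give $(d-1)\E\xi^2\,\Phi(S_1,\bS')$, which cancels the left side. In the remaining terms, two of the $d-1$ neighbors carry $\{1,\ell\}$ and $\{2,\ell\}$. The coefficient is $1$ for $3\le\ell\le n$, and $1-n$ for a new replica. The total weight of these placements is $(d-1)(d-2)(\E\xi^2)^2=\frac{d-2}{d-1}$.

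One exceptional event also contributes at this order. The vertex $v_1$ carries the $k$-th end with probability $\frac{d-1}{dN}(1+O(1/N))$. If $S_k=S_1$, the two spin factors then cancel. If $S_k\ne S_1$, the contribution is $O(N^{-(r+2)/3})$. Altogether,
\begin{multline*}
\frac{d-2}{d-1}\Big[\sum_{\ell=3}^n\Phi(\{1,\ell\},\{2,\ell\},\bS')-(n-1)\Phi(\{1,n+1\},\{2,n+1\},\bS')\Big]\\
+\frac{d-1}{dN}\sum_{k\ge2:\,S_k=\{1,2\}}\Phi(\bS'\setminus S_k)=o(N^{-(r+1)/3}).
\end{multline*}
In \eqref{e:conversion}, each pair contributes the factor $d/(d-1)$. With
\[
Q^N=\Big(\frac{(d-1)(d-2)}{d^2}N\Big)^{1/3}R,\qquad f=\prod_{k\ge2}Q^N_{S_k},
\]
the display is exactly condition (ii) for $(b,s)=(0,1)$, in the graph $\cG_{N,M}$.

It remains to pass from $\cG_{N,M}$ to $G_N=\cG_{N,0}$. We use a tensor version of the embedding in \cite[\S3.2]{DHb}. Join all the ends in pairs, and mark the resulting model with a prime. Put $D=Z'/Z$ and $\mathsf T_k=N^{-k/3}\la x^{\otimes k}\ra$. Then $D\,\mathsf T_k'-\mathsf T_k$ is a linear combination, with bounded coefficients, of the tensors $N^{-k/3}\la x_I\,x^{\otimes k}\ra$ over nonempty even sets $I$.

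By Lemma~\ref{l:percolation}, $D\to1$ and $|\mathsf T'_k-\mathsf T_k|\to0$ in probability. The quenched average of a monomial in $N^{1/3}R$ is a contraction of the $\mathsf T_k$. It is multilinear and bounded by the product of their norms. These averages are uniformly integrable in both models, by Lemma~\ref{l:percolation}. Hence the overlap moments of the two models differ by $o(1)$, and (ii) holds for $G_N$.

Corollary~\ref{c:criterion} now proves the theorem. It also proves Theorem~\ref{t:main}(c) for $s=1$.
\end{proof}

\end{document}
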